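# On the Resilience of Deep ReLU Networks to a Constant Fraction of Faulty Neurons in Every Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many corrupted neurons a deep ReLU network with Gaussian weights can absorb before it loses expressivity. Known arguments certify a fault budget that shrinks with depth. We prove that the budget of each layer is proportional to the width, up to exponential depth. For input dimension $n$, depth $L$ and width $m\ge C(n+\log L)$, the following holds with high probability. An adversary who knows all weights may take over $\varepsilon m$ neurons in every layer and give them arbitrarily large, input-dependent outputs. Every layer still keeps a third of its neurons healthy and active on every nonzero input. Consequently, the network stays injective under all bit flips in the weights of those neurons, exponent bits included. The budget is optimal up to the constant $\varepsilon$, whereas a deep linear network can be taken over with one neuron per layer. The proof rests on a dimension-free inequality, obtained from sign flips: a random ReLU layer contracts the Gaussian width of small sets of directions.

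## 1 INTRODUCTION

A network can tell two inputs apart only if none of its layers merges them. Injectivity is therefore a basic measure of expressivity. It underlies inference with generative models (Puthawala et al., 2022) and the expressivity guarantees of graph neural networks (Xu et al., 2019). Bit-flip attacks (Rakin et al., 2019) threaten this property by altering stored weights.

Kummer et al. (2025) bound from above the number of flips that destroy it, using two observations. First, a ReLU layer needs to be injective only on the inputs that earlier layers can deliver, and there injectivity is witnessed by active neurons. Second, sign flips can turn active neurons into silent ones. A layer of width $m$ can be silenced on a one-hot input with at most $m$ flips.

Depth appears to offer much cheaper attacks. A single exponent flip can make one neuron dominate its layer. An attacker who sees the later weights can then place a few faults in each of many layers, so that their effects cooperate. We answer the resulting question:

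> *Must the fraction of faulty neurons that each layer tolerates vanish as the depth grows?*

For ReLU networks with Gaussian weights, it need not.

**Related Work.** The injectivity of one intact Gaussian layer was studied by Puthawala et al. (2022), Maillard et al. (2023) and Xie (2026). For intact deep networks, Paleka (2021) gives a sufficient width of order $nL\log L$, and Stojnic (2024) computes capacity bounds for a few layers. Such results transfer to sign flips by a union bound, since a fixed set of sign flips preserves the Gaussian law. However, even an intact network fails with probability at least $2^{-m}$. For $L\ge2$, this route therefore certifies at most $O(m/\log(mL))$ flips *in the whole network*, and it does not cover exponent flips.

Ferber et al. (2019) obtain linear resilience for the rank of a single rectangular sign matrix. El Mhamdi and Guerraoui (2017) bound the output error caused by faulty neurons. They need bounded faults, and their bound has a multiplicative factor for every subsequent layer. A constant fraction of adversarial faults per level is the model of Gál and Szegedy (1995), who design Boolean circuits for it.

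Our main tool concerns a problem raised by Giryes et al. (2016): controlling the Gaussian width of data as it passes through random layers. Their estimates, and those of Dirksen et al. (2025), deteriorate with depth. The contraction of the angle between *two* inputs is well understood (Cho and Saul, 2009; Jakub and Nica, 2023). So is the fact that, on *one* input, a random ReLU network behaves like a linear network with dropout (Hanin and Nica, 2020). We need statements about arbitrary sets of inputs.

**Contribution.** We show that a Gaussian ReLU layer contracts the Gaussian width of small sets of directions, with no assumption on their dimension (Theorem 1). We apply this to the set of all states that any attack can reach. The contraction in each layer pays for the faults added in that layer, so the set stays small and no layer can be silenced (Theorem 2). This gives injectivity under bit flips in $\Theta(mL)$ neurons (Theorem 3), along with versions for quantized weights and for unknown faults. Both observations of Kummer et al. are used. The first reduces expressivity to activity on the reachable set. The second gives the attack in Proposition 1 and resembles the sign symmetry behind our comparison inequality.

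### 1.1 Preliminaries

Let $\varphi(z)=\max(z,0)$, applied entrywise. We write $z^+=\max(z,0)$ and $z^-=\min(z,0)$, and $|\cdot|$ for the Euclidean norm. A *Gaussian* vector or matrix has independent $N(0,1)$ entries. The *Gaussian width* of a bounded set $S\subseteq\mathbb R^d$ is
$$\omega(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle,\qquad g\text{ Gaussian}.$$
For scale, the non-negative unit vectors of $\mathbb R^m$ have width about $\sqrt{m/2}$. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on a parameter.

Our network is
$$f(x)=\varphi(W_L\cdots\varphi(W_2\,\varphi(W_1x))),$$
where $W_1\in\mathbb R^{m\times n}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ are independent and Gaussian. The variance of the weights is immaterial, by homogeneity.

**Definition 1 (Faulty run).** An *$\varepsilon$-run* consists of an input $h^{(0)}\ne0$ and, for each $\ell\le L$, a state $h^{(\ell)}\in\mathbb R^m_{\ge0}$, a set $B_\ell$ of at most $\varepsilon m$ neurons, and a noise vector $e^{(\ell)}$ with $|e^{(\ell)}|\le\varepsilon\sqrt m\,|h^{(\ell-1)}|$, such that
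$$h^{(\ell)}_i=\varphi\big((W_\ell h^{(\ell-1)}+e^{(\ell)})_i\big)\qquad\text{for all } i\notin B_\ell .$$
Neurons in $B_\ell$ are *faulty* and the others are *healthy*. A neuron is *active* if its output is positive. The *reachable set* $S_\ell$ consists of the directions $h^{(\ell)}/|h^{(\ell)}|$ of all nonzero states at layer $\ell$, over all $\varepsilon$-runs.

The faulty sets, their outputs and the noise may depend on the input and on all weights. Nevertheless, $S_\ell$ is determined by $W_1,\dots,W_\ell$, because it collects all possible choices.

## 2 BIT FLIPS AND DEPTH

We first analyze one layer, then the whole network, and finally some special cases. All proofs are in Appendix A.

### 2.1 Layer Level Contraction

Flipping the signs of all incoming and outgoing weights of a neuron preserves their distribution and replaces its contribution $y^+$ by $y^-$. The next lemma compares this pair with a linear neuron that is either kept or dropped. It is a variant of the two-point argument behind the contraction principle (Ledoux and Talagrand, 1991), with the slack retained.

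**Lemma 1 (Sign-flip comparison).** *Let $F,y$ be bounded functions on a set, and let $s\in\{+,-\}$ and $\delta\in\{0,1\}$ be uniform. Then*
$$\mathbb E_s\sup(F+y^s)=\mathbb E_\delta\sup(F+\delta y)-\Delta/2,$$
*where*
$$\Delta=\min\{\sup(F+y),\sup F\}-\sup(F+y^-)\ge0 .$$

**Corollary 1 (Width does not grow).** *For bounded $K\subseteq\mathbb R^d$ and Gaussian $A\in\mathbb R^{m\times d}$, we have $\mathbb E\,\omega\big(\sqrt{2/m}\,\varphi(AK)\big)\le\omega(K)$.*

By iteration, the same bound holds at every depth. This does not yet suffice. States may shrink, so we must control their *directions*. Faults also add width in every layer, so we need a strict decrease. Write
$$T_A(S)=\{\varphi(Au)/|\varphi(Au)|:u\in S\}.$$

**Theorem 1 (Layer-level contraction).** *For every sufficiently small $w>0$ there are $c_w,m_w>0$ with the following property. Let $m\ge m_w$, let $d$ be arbitrary, and let $S\subseteq\mathbb R^d$ be a nonempty set of unit vectors with pairwise non-negative inner products and $\omega(S)\le w\sqrt m$. For Gaussian $A\in\mathbb R^{m\times d}$, with probability at least $1-e^{-c_wm}$, we have $\sqrt m/2\le|\varphi(Au)|\le\sqrt m$ for all $u\in S$, and*
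$$\omega(T_A(S))\le\Big(w-\frac{w^2}{\log^2(1/w)}\Big)\sqrt m .$$

The decrease comes from the slack $\Delta$. Adding a neuron changes the maximizer of the width functional. With some probability, the neuron's preactivation has opposite signs at the old and the new maximizer. A ReLU neuron then contributes less than a linear one.

### 2.2 Network Level Resilience

**Theorem 2 (Network-level resilience).** *For every sufficiently small $\varepsilon>0$ there are $c_\varepsilon,m_\varepsilon>0$ with the following property. If $m\ge m_\varepsilon$ and $n\le\varepsilon m$, then with probability at least $1-Le^{-c_\varepsilon m}$, for all $\ell\le L$:*

1. *$\omega(S_\ell)\le\varepsilon^{1/5}\sqrt m$;*
2. *in every $\varepsilon$-run, layer $\ell$ has at least $m/3$ healthy active neurons.*

We now pass from activity to expressivity.

**Definition 2 (Attack).** An *$\varepsilon$-attack* names at most $\varepsilon m$ neurons in each layer and, for each of them, a Borel map that rewrites its vector of incoming weights.

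Write a real weight as a sign, an integer exponent and an infinite binary mantissa. Flipping finitely many specified bits in the named neurons is then an attack, and there are countably many such attacks.

**Theorem 3 (Injectivity under bit flips).** *Under the assumptions of Theorem 2, fix any countable family of $\varepsilon$-attacks. With probability at least $1-Le^{-c_\varepsilon m}$, every attack in the family leaves the network injective on $\mathbb R^n$.*

The conclusion is simultaneous, so the attack may be selected after inspecting all weights. The next proposition shows that both the fault budget and the width condition are optimal up to constants. It also shows that Theorem 2 depends on the nonlinearity.

**Proposition 1 (Limits of resilience).**

1. *For any weights, at most $m/2$ sign flips in the first layer destroy injectivity. At most $2m$ merge two given one-hot inputs.*
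2. *The intact network is never injective if $m<n$, and is injective with probability at most $(1-2^{-m})^L$ in general.*
3. *Replace $\varphi$ by the identity, and let $k\ge1$ neurons per layer output arbitrary real values. Almost surely, every input can be steered to every state, including zero, after $\lceil m/k\rceil$ layers.*

### 2.3 Special Cases

We keep the assumptions of Theorem 2.

**Quantized Weights.** The noise term in Definition 1 absorbs rounding errors. This gives a statement for finitely represented weights.

**Corollary 2 (Finite precision).** *There is $b_\varepsilon$ such that the following holds for $b\ge b_\varepsilon$. Round all weights to the nearest multiple of $2^{-b}$. Fix $N$ distinct inputs and a finite family $\mathcal A$ of $\varepsilon$-attacks. With probability at least*
$$1-Le^{-c_\varepsilon m}-2Le^{-m}-LN^2|\mathcal A|\,2^{-bm/4},$$
*the rounded network distinguishes all $N$ inputs under every attack in $\mathcal A$.*

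Suppose the attacker can address $\beta$ bit positions per weight and makes at most $k$ flips, with at most $\varepsilon m$ in any layer. Then $|\mathcal A|\le(2Lm^2\beta)^k$. The last term is at most $LN^22^{-bm/8}$ once $b\ge(8k/m)\log_2(2Lm^2\beta)$. In particular, logarithmic precision protects against $\varepsilon m$ flips placed anywhere. By Proposition 1, this order is optimal for one-hot data.

**Unknown Faults.** If the budget applies to the entire network, the input is determined even without knowledge of the faults.

**Corollary 3 (Unique decoding).** *With probability at least $1-Le^{-c_\varepsilon m}$, any two noise-free runs that have at most $\varepsilon m$ faulty neurons each in total, and that end in the same state, have the same input.*

## 3 IMPLICATIONS AND LIMITATIONS

Kummer et al. (2025) identify ReLU as especially vulnerable, because sign flips can silence it. Our results show that the same nonlinearity limits what faults spread over many layers can achieve together. On a typical Gaussian network, every successful bit-flip attack on injectivity must corrupt a constant fraction of some single layer.

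The results concern random, bias-free networks evaluated in exact arithmetic. They preserve the distinguishability of inputs. They do not preserve predictions or give numerically stable inversion. The constants are very small and not optimized, and we report no experiments. With $\varepsilon m$ flips in *every* layer, Corollary 2 requires a precision that grows with depth. We do not know whether this is necessary.

## 4 CONCLUSION

A Gaussian ReLU network of width $\Theta(n+\log L)$ tolerates a constant fraction of adversarially corrupted neurons in every layer. The reason is that each layer removes as much Gaussian width from the reachable set as the next faults can add. The largest tolerable fraction remains open, as does the extension to trained weights.

## References

Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.

Dirksen, S., Finke, P., Geuchen, P., Stöger, D., and Voigtlaender, F. (2025). Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

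El Mhamdi, E. M. and Guerraoui, R. (2017). When neurons fail. *IPDPS*.

Ferber, A., Luh, K., and McKinley, G. (2019). Resilience of the rank of random matrices. arXiv:1910.03619.

Gál, A. and Szegedy, M. (1995). Fault tolerant circuits and probabilistically checkable proofs. *Structure in Complexity Theory*.

Giryes, R., Sapiro, G., and Bronstein, A. M. (2016). Deep neural networks with random Gaussian weights: A universal classification strategy? *IEEE Transactions on Signal Processing*.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.

Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*.

Jakub, C. and Nica, M. (2023). Network degeneracy as an indicator of training performance: Comparing finite and infinite width angle predictions. arXiv:2306.01513.

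Kummer, L., Gansterer, W. N., and Kriege, N. M. (2025). On the relationship between robustness and expressivity of graph neural networks. *AISTATS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maillard, A., Bandeira, A. S., Belius, D., Dokmanić, I., and Nakajima, S. (2023). Injectivity of ReLU networks: Perspectives from statistical physics. arXiv:2302.14112.

Paleka, D. (2021). *Injectivity of ReLU Neural Networks at Initialization*. Master's thesis, ETH Zürich.

Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. (2022). Globally injective ReLU networks. *JMLR*.

Rakin, A. S., He, Z., and Fan, D. (2019). Bit-flip attack: Crushing neural network with progressive bit search. *ICCV*.

Schechtman, G. (1989). A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*.

Stojnic, M. (2024). Deep ReLU networks – injectivity capacity upper bounds. arXiv:2412.19677.

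Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, X. (2026). The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.

## A PROOFS

We use four known facts. The first three are in Vershynin (2018).

- **(F1) Concentration.** A $K$-Lipschitz function of a Gaussian vector has variance at most $K^2$. It exceeds its mean by $r$ with probability at most $e^{-r^2/(2K^2)}$.
- **(F2) Comparison.** If a centered process on $S$ has sub-Gaussian increments $\|X_u-X_v\|_{\psi_2}\le K|u-v|$, then $\mathbb E\sup_SX_u\le CK\omega(S)$ (Talagrand). A $K$-Lipschitz image of $S$ has width at most $K\omega(S)$ (Sudakov–Fernique).
- **(F3) Spectral norms.** Let $n\le m$. An $m\times n$ matrix with independent centered entries bounded by $K$ has norm at most $CK\sqrt m$ with probability at least $1-2e^{-m}$. A Gaussian one has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.
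- **(F4) Gordon (1988).** Let $S\subseteq\mathbb R^d$ be a finite set of unit vectors. Let $A\in\mathbb R^{j\times d}$, $g\in\mathbb R^d$, $\xi\in\mathbb R^j$ and $\zeta\in\mathbb R$ be independent and Gaussian. For all reals $(\lambda_u)_{u\in S}$,
$$\mathbb P(\forall u:|Au|+\zeta\ge\lambda_u)\ge\mathbb P(\forall u:|\xi|+\langle g,u\rangle\ge\lambda_u).$$

Taking $\lambda_u=F(u)/\beta+r$ in (F4) and integrating over $r$ gives, for $F:S\to\mathbb R$ and $\beta>0$,
$$\mathbb E\max_u[F(u)-\beta|Au|]\le\mathbb E\max_u[F(u)+\beta\langle g,u\rangle]-\beta\,\mathbb E|\xi|.\tag{1}$$

**Proof of Lemma 1.** Since $F+y^+=\max(F+y,F)$, its supremum is the larger of $\sup(F+y)$ and $\sup F$. Since $F+y^-=\min(F+y,F)$, its supremum is at most the smaller one, and the difference is $\Delta$. Average the two cases. ∎

**Proof of Corollary 1.** Let $a_i$ be the rows of $A$ and let $\xi\in\mathbb R^m$ be Gaussian. Write $\xi_i=s_i|\xi_i|$ and substitute $s_ia_i$ for $a_i$, which preserves the joint law. Then $\xi_i\varphi(\langle a_i,x\rangle)$ becomes $(|\xi_i|\langle a_i,x\rangle)^{s_i}$. Applying Lemma 1 to each $i$ gives
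$$\mathbb E\,\omega(\varphi(AK))\le\mathbb E\sup_{x\in K}\sum_i\delta_i|\xi_i|\langle a_i,x\rangle=\mathbb E\Big(\sum_i\delta_i\xi_i^2\Big)^{1/2}\omega(K)\le\sqrt{m/2}\,\omega(K).\qquad∎$$

### A.1 Three Auxiliary Lemmas

The first lemma follows an argument of Schechtman (1989).

**Lemma 2 (Uniform deviation).** *Let $S$ be a nonempty set of unit vectors, let $A$ be Gaussian with $k$ rows, and let $G:\mathbb R^k\to\mathbb R$ be 1-Lipschitz with Gaussian mean $\bar G$. Then $D=\sup_{u\in S}|G(Au)-\bar G|$ satisfies*
$$(\mathbb ED^2)^{1/2}\le C_0(\omega(S)+1).$$
*If $\max(\omega(S),1)\le w\sqrt m$, then $D\le Cw\sqrt m$ with probability at least $1-e^{-w^2m}$.*

*Proof.* For unit vectors $u,v$, the vectors $x=(u+v)/2$ and $y=(u-v)/2$ are orthogonal. Hence $Ax$ and $Ay$ are independent. Given $Ax$, the variables $G(Ax\pm Ay)$ have the same mean and are $|y|$-Lipschitz functions of a Gaussian vector. By (F1), $\|G(Au)-G(Av)\|_{\psi_2}\le C|u-v|$.

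Fix $u_0\in S$ and apply (F2) to $\pm(G(Au)-G(Au_0))$. This gives $\mathbb ED\le C\omega(S)+1$. Since $D$ is 1-Lipschitz in $A$, both claims follow from (F1). ∎

In the rest of A.1 and A.2, put
$$\tau=w/\sqrt2,\qquad \Lambda=\log(1/w).$$
We take $w$ sufficiently small, and then $m$ sufficiently large in terms of $w$. For $\alpha>0$ define
$$q_\alpha(z)=\alpha z-\tau z^2,\qquad p_\alpha(z)=\alpha z-\min(\tau z^2,\alpha|z|/2).$$
The function $p_\alpha$ is $2\alpha$-Lipschitz. It satisfies $p_\alpha(z)\le\alpha z$ everywhere and $p_\alpha(z)\ge\alpha z/2$ for $z\ge0$. Thus it has the sign of $z$, and
$$p_\alpha(z^s)=p_\alpha(z)^s,\qquad q_\alpha(z)\le p_\alpha(z)\le q_\alpha(z)+\tau z^2\mathbf 1\{|z|>\alpha/(2\tau)\}.\tag{2}$$

**Lemma 3 (Linear neurons).** *Let $S$ be a finite set of unit vectors, $F:S\to\mathbb R$, and $z_i(u)=\langle a_i,u\rangle$ for independent Gaussian $a_1,\dots,a_k$. Let $\alpha_i>0$ and $\sigma^2=\sum_i(\alpha_i^2+4\tau^2)$. Then*
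$$\mathbb E\max_S\Big[F+\sum_iq_{\alpha_i}(z_i)\Big]\le\mathbb E\max_S[F+\sigma\langle g,\cdot\rangle]-\tau k+2\tau .$$

*Proof.* The case $k=0$ is trivial. Otherwise, rotate $\mathbb R^k$ so that $\alpha=(\alpha_i)$ points along the first axis. The linear part becomes $|\alpha|\langle g_1,u\rangle$, where $g_1$ is the first row. The remaining $k-1$ rows form an independent Gaussian matrix $A'$, and
$$\sum_iz_i(u)^2\ge|A'u|^2\ge2\sqrt k\,|A'u|-k .$$
Condition on $g_1$ and apply (1) with $\beta=2\tau\sqrt k$. (For $k=1$, inequality (1) is Jensen's inequality.) A Gaussian vector in $\mathbb R^{k-1}$ has expected norm at least $(k-1)/\sqrt k$. The constant terms therefore total at most $\tau k-2\tau(k-1)$. The two independent linear processes combine into one with coefficient $\sigma$. ∎

The next lemma quantifies the slack in Lemma 1.

**Lemma 4 (Gain from one neuron).** *Let $S$ be a finite set of unit vectors with pairwise non-negative inner products, whose width $\omega$ lies in $[w\sqrt m-1,w\sqrt m]$. Let $\sqrt m/2\le\sigma\le\sqrt m$. Let $H$ be an integrable random function on $S$ whose mean $\bar H$ is the same at every point, with*
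$$\mathbb E\max H-\bar H\le\sigma\omega/2.$$
*Let $g,a$ be Gaussian, with $g,a,H$ independent. Put $F=\sigma\langle g,\cdot\rangle+H$ and $z=\langle a,\cdot\rangle$. Then, for $\alpha\ge8$ and independent uniform $s,\delta$,*
$$\mathbb E\max[F+p_\alpha(z^s)]\le\mathbb E\max[F+\delta p_\alpha(z)]-cw^2\Lambda^{-3/2}.$$

*Proof.* By (2) and Lemma 1, it suffices to show $\mathbb E\Delta\ge cw^2\Lambda^{-3/2}$ for $y=p_\alpha(z)$. Ties between maximizers are broken by a fixed order.

Let $u_0$ maximize $F$, and put $F_0=F-F(u_0)\le0$. Write $a=tu_0+a^\perp$ with $a^\perp\perp u_0$. The scalar $t$ is Gaussian and independent of $(F,a^\perp)$. With $\rho(u)=\langle u,u_0\rangle\in[0,1]$, define
$$R(r,v)=\max_u\big[F_0(u)-r(1-\rho(u))+\langle v,u\rangle\big],\qquad r\in\mathbb R,\ v\perp u_0 .$$
The function $R$ is convex, non-negative and non-increasing in $r$, with $R(0,0)=0$. Moreover,
$$\max(F_0+\lambda z)=\lambda t+R(\lambda t,\lambda a^\perp).\tag{3}$$

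*Step 1: the mean response.* The function $\Psi(\theta)=\mathbb E\max[\theta\langle g,\cdot\rangle+H]$ is convex on $[0,\infty)$, with slope at most $\omega$. Evaluating at the maximizer of $\langle g,\cdot\rangle$ shows that
$$\Psi(\sigma)\ge\sigma\omega+\bar H\ge\Psi(0)+\sigma\omega/2.$$
Hence its slope beyond $\sigma$ is at least $\omega/2$. By (3),
$$\mathbb ER(\lambda t,\lambda a^\perp)=\Psi(\sqrt{\sigma^2+\lambda^2})-\Psi(\sigma).$$
For $0<\lambda\le1$, the two arguments differ by between $\lambda^2/(3\sigma)$ and $\lambda^2/(2\sigma)$. Therefore
$$\lambda^2w/7\le\mathbb ER(\lambda t,\lambda a^\perp)\le\lambda^2w .\tag{4}$$

*Step 2: the response at $t=0$.* Let $X=R(0,4a^\perp)$. Convexity gives
$$R(t,a^\perp)\le\tfrac12R(2t,0)+\tfrac14X .$$
Fix $F$ and $t$, and let $u$ attain $R(2t,0)$. Put $\nu=\sqrt{1-\rho(u)^2}$. Since $\rho(u)\ge0$, we have $1-\rho(u)\le\nu$, so $R(2t,0)\le F_0(u)+2|t|\nu$.

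The variable $\langle a^\perp,u\rangle$ is $N(0,\nu^2)$. Thus $X\ge R(2t,0)$ with conditional probability at least $\bar\Phi(|t|/2)$, where $\bar\Phi$ is the Gaussian tail function. Since $X\ge0$,
$$R(2t,0)\le\frac{\mathbb E[X\mid F]}{\bar\Phi(|t|/2)} .$$
The factor $1/\bar\Phi(|t|/2)\le C(1+|t|)e^{t^2/8}$ has finite Gaussian expectation. With (4) at $\lambda=1$, we obtain $\mathbb EX\ge cw$.

*Step 3: truncation.* Put $\Gamma=\sigma g+4a$, and let $u_1$ maximize $F+4z=\langle\Gamma,\cdot\rangle+H$. Gaussian regression gives
$$a=\frac{4\Gamma}{\sigma^2+16}+a',$$
where $a'$ is centered normal, independent of $(\Gamma,H)$, and has covariance at most the identity. So $\langle a',u_1\rangle$ is centered normal with variance at most 1.

The other part of $\langle a,u_1\rangle$ is at most $(4/\sigma)(\max_S\langle\tilde g,\cdot\rangle)^+$, where $\tilde g=\Gamma/\sqrt{\sigma^2+16}$ is Gaussian. Since $\omega\le\sigma$, fact (F1) shows that $\langle a,u_1\rangle$ has a sub-Gaussian upper tail with absolute constants.

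On the event $t\le0$, monotonicity and (3) give
$$X\le R(4t,4a^\perp)\le4\langle a,u_1\rangle-4t.$$
As $X$ is independent of $t$, it follows that $\mathbb P(X>r)\le Ce^{-cr^2}$. For a suitable $T=C\sqrt\Lambda$, we thus have $\mathbb EX\le T\,\mathbb E\min(X,1)+w^2$. Consequently, $V=\min(X,1)/4$ satisfies
$$\mathbb EV\ge\mu:=c_1w/\sqrt\Lambda$$
for an absolute constant $c_1\in(0,1)$.

*Step 4: the slack.* Let $\lambda=\mu/(14w)\le1$ and $Y=R(-\lambda,\lambda a^\perp)$. When $t\le-1$, we have $Y\le R(\lambda t,\lambda a^\perp)$. This event is independent of $Y$ and has probability above $1/7$. So (4) gives $\mathbb EY\le7\lambda^2w=\lambda\mu/2$.

Suppose $-V<t<0$. By (3), $\max(F_0+4z)\ge4t+X>0$. Since $F_0\le0$, the maximizer has $z>0$, and there $y\ge\alpha z/2\ge4z$. Hence $\max(F_0+y)>0$, which means $\Delta=-\max(F_0+y^-)$.

We also have $y^-\le\lambda z$ everywhere. Using (3) again,
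$$\Delta\ge-\lambda t-R(\lambda t,\lambda a^\perp)\ge\lambda|t|-Y .$$
The density of $t$ exceeds $1/3$ on $(-1/4,0)$, and $\Delta\ge0$ always. Integrating over $t$ and applying Jensen's inequality,
$$\mathbb E\Delta\ge\frac{\mathbb E\big[((\lambda V-Y)^+)^2\big]}{6\lambda}\ge\frac{\lambda\mu^2}{24}=cw^2\Lambda^{-3/2}.\qquad∎$$

### A.2 Proof of Theorem 1

All estimates are uniform in $d$ and $S$. It suffices to treat finite $S$. Indeed, for increasing finite subsets with dense union, the asserted events decrease, and their conclusions pass to $S$ by continuity.

We may also enlarge $S$ by basis vectors in new coordinates, adding Gaussian columns to $A$. Each such vector raises the width by at most 1, and the width grows without bound. So assume $\omega:=\omega(S)\in[w\sqrt m-1,w\sqrt m]$.

*Step 1: an objective that is a sum over neurons.* Let $y(u)=\varphi(Au)$, and let $\xi\in\mathbb R^m$ be an independent Gaussian vector. Define
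$$Z_1=\max_u\big[\langle\xi,y(u)\rangle-w\sqrt m\,|y(u)|\big],\qquad Z=\max_u\big[\langle\xi,y(u)\rangle-\tau(|y(u)|^2-m/2)\big].$$
We have the identity
$$w\sqrt m\,|y|=\tau(|y|^2-m/2)+\tau m-\tau\big(|y|-\sqrt{m/2}\big)^2 .$$
The Gaussian mean of the 1-Lipschitz function $|\varphi(\cdot)|$ is within 1 of $\sqrt{m/2}$. Lemma 2 therefore gives the asserted bounds on $|y(u)|$ with probability at least $1-e^{-w^2m}$. It also gives
$$\mathbb EZ_1\le\mathbb EZ-\tau m+Cw^3m .\tag{5}$$

Put $\alpha_i=|\xi_i|$, and abbreviate $q_i=q_{\alpha_i}$ and $p_i=p_{\alpha_i}$. After the substitution used in Corollary 1, $Z$ has the law of
$$\max_S\sum_{i=1}^m\big[q_i(z_i^{s_i})+\tau/2\big],\qquad z_i=\langle a_i,\cdot\rangle,$$
where the $\alpha_i$, the uniform signs $s_i$ and the Gaussian rows $a_i$ are independent.

Let $\kappa=w^{5/6}$. Fix an absolute constant $\gamma>0$ with
$$2\gamma<\mathbb P(8\le|\xi_1|\le9),\qquad 144\,C_0\sqrt\gamma\le1.$$
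Call $\alpha$ *typical* if:

- at most $\kappa m$ entries are at most $\kappa$;
- at least $\gamma m$ entries lie in $[8,9]$;
- $\big||\alpha|^2-m\big|\le w^2m$ and $\sum_i\alpha_i^4\le4m$.

For fixed $w$, this has probability $1-o(1)$. Also $Z^+\le|\xi|\max|y|+\tau m/2$ has second moment $O(m^2)$. Atypical $\alpha$ thus contribute at most $o(m)$ to $\mathbb EZ$.

Condition on a typical $\alpha$. Partition the neurons into $I_0=\{i:\alpha_i\le\kappa\}$, a set $J$ of $\lfloor\gamma m\rfloor$ neurons with $\alpha_i\in[8,9]$, and the rest $I$.

*Step 2: the neurons in $I_0$.* Given the signs, $\sum_{I_0}\alpha_iz_i^{s_i}$ is $\kappa^{3/2}\sqrt m$-Lipschitz in $(z_i)$. Its Gaussian mean averages to zero over the signs. By Lemma 2, its expected maximum is at most $C\kappa^{3/2}wm$.

The function $G=(\sum_{I_0}(z_i^{s_i})^2)^{1/2}$ is 1-Lipschitz with Gaussian second moment $|I_0|/2$. In the notation of Lemma 2,
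$$|I_0|/2-G^2\le1+\bar G^2-G^2\le1+2\bar GD,\qquad \bar G\le\sqrt{\kappa m}.$$
Together,
$$\mathbb E\max_S\sum_{I_0}\big[q_i(z_i^{s_i})+\tau/2\big]\le C(\kappa^{3/2}w+\sqrt\kappa\,w^2)m\le Cw^{9/4}m .\tag{6}$$

*Step 3: the neurons in $I$.* For $i\notin I_0$, bound $q_i$ above by $p_i$. We first estimate the cost of changing back.

Let $\theta=\kappa/(2\tau)=w^{-1/6}/\sqrt2$. Note that $z^2\mathbf 1\{|z|>\theta\}\le4((|z|-\theta/2)^+)^2$. The norm of the vector $((|z_i|-\theta/2)^+)_i$ is 1-Lipschitz, and its Gaussian mean is at most $w\sqrt m$ for small $w$. By (2) and Lemma 2,
$$\mathbb E\max_S\sum_{i\notin I_0}\big(p_i(z_i)-q_i(z_i)\big)\le Cw^3m .\tag{7}$$
All summands are non-negative, so the same bound holds for sub-sums.

Let $P=\sum_{j\in J}p_j(z_j^{s_j})$. Apply Lemma 1 to each $i\in I$, replacing $p_i(z_i^{s_i})$ by $\delta_ip_i(z_i)$. Then apply (7), and Lemma 3 to the neurons with $\delta_i=1$. This yields
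$$\mathbb E\max\Big[P+\sum_Ip_i(z_i^{s_i})\Big]+\frac{\tau|I|}2\le\mathbb E\max\big[P+\sigma_\delta\langle g,\cdot\rangle\big]+Cw^3m,\tag{8}$$
where $\sigma_\delta^2=\sum_I\delta_i(\alpha_i^2+4\tau^2)$.

Put $\sigma^2=\mathbb E\sigma_\delta^2$. Typicality gives $m/4\le\sigma^2\le m$ and $\operatorname{Var}(\sigma_\delta^2)\le Cm$. Hence $\mathbb E|\sigma_\delta-\sigma|\le C$. The expected maximum is non-decreasing and $\omega$-Lipschitz in this coefficient. Replacing $\sigma_\delta$ by $\sigma$ in (8) thus costs $O(\sqrt m)$.

*Step 4: the neurons in $J$.* Replace $p_j(z_j^{s_j})$ by $\delta_jp_j(z_j)$, one $j\in J$ at a time. At each replacement, let $H$ be the sum of the other terms indexed by $J$, in their current form.

Given their signs and masks, $H$ is an $18\sqrt{\gamma m}$-Lipschitz function of their preactivations. Its mean is the same at every $u$. By Lemma 2 and the choice of $\gamma$,
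$$\mathbb E\max H-\bar H\le36\,C_0\sqrt{\gamma m}\,\omega\le\sigma\omega/2 .$$
Lemma 4 applies, so each replacement gains $cw^2\Lambda^{-3/2}$.

Afterwards apply (7) and Lemma 3 to $J$. As before, this cancels the constant $\tau|J|/2$. What remains is a linear Gaussian process. By Jensen's inequality, its expected maximum is at most
$$\Big(\tfrac12\sum_{i=1}^m(\alpha_i^2+4\tau^2)\Big)^{1/2}\omega\le\tau m(1+2w^2).$$
Combining this with (5), (6) and (8),
$$\mathbb EZ_1\le\big(-c\gamma w^2\Lambda^{-3/2}+Cw^{9/4}\big)m+o(m)\le-2c_2w^2\Lambda^{-3/2}m$$
for an absolute constant $c_2>0$.

*Step 5: returning to the width.* As a function of $A$ in the Frobenius norm, $\mathbb E_\xi Z_1$ is $2\sqrt m$-Lipschitz. By (F1), with probability at least $1-e^{-c_wm}$, both the norm bounds and
$$\mathbb E_\xi Z_1\le-c_2w^2\Lambda^{-3/2}m$$
hold. Fix such an $A$, and let $M=\max_{v\in T_A(S)}\langle\xi,v\rangle$. Evaluating $Z_1$ at a point that attains $M$ gives $Z_1\ge-\sqrt m\,(w\sqrt m-M)^+$. Since $\operatorname{Var}M\le1$,
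$$c_2w^2\Lambda^{-3/2}\sqrt m\le\mathbb E_\xi(w\sqrt m-M)^+\le\big(w\sqrt m-\omega(T_A(S))\big)^++1 .$$
For small $w$ and large $m$, the left side is at least $w^2\Lambda^{-2}\sqrt m+1$. ∎

### A.3 Proofs of the Network-Level Results

**Proof of Theorem 2.** Put $w=\varepsilon^{1/5}$ and $\Lambda=\log(1/w)$. Let $S_0$ be the unit sphere of $\mathbb R^n$, so that $\omega(S_0)\le\sqrt n\le w\sqrt m$. The sets $S_\ell$ depend semialgebraically on the weights, so the events below are measurable.

Condition on $W_1,\dots,W_{\ell-1}$. Suppose that $S=S_{\ell-1}$ has width at most $w\sqrt m$ and that no run vanishes at layer $\ell-1$. The matrix $A=W_\ell$ is independent of $S$. We show that the same two properties and the activity claim hold at layer $\ell$, except with probability $e^{-c_\varepsilon m}$. Summing over layers then proves the theorem.

Let $G(z)=\max_{|B|\le\varepsilon m}|z_B|$, where $z_B$ is the restriction of $z$ to $B$. This function is 1-Lipschitz. By (F1) and a union bound over $B$, its Gaussian mean is at most $C\sqrt{\varepsilon\log(1/\varepsilon)\,m}$. Except with probability $e^{-c_\varepsilon m}$, the following hold for all $u\in S$:

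- **(a)** $\sqrt m/2\le|\varphi(Au)|\le\sqrt m$, and $\omega(T_A(S))\le(w-w^2\Lambda^{-2})\sqrt m$;
- **(b)** $G(Au)\le Cw\sqrt m$;
- **(c)** at least $0.4m$ coordinates of $Au$ exceed $0.1$.

For $\ell\ge2$, the set $S$ lies in the non-negative orthant, so (a) is Theorem 1. For $\ell=1$, the norm bounds follow from Lemma 2. Together with $\|A\|\le3\sqrt m$, they make $u\mapsto\varphi(Au)/|\varphi(Au)|$ a 12-Lipschitz map. By (F2), its image has width at most $12\sqrt n\le12w^{5/2}\sqrt m$, which gives (a).

Claim (b) is Lemma 2. For (c), apply Lemma 2 to $\sum_i\min(1,(10z_i-1)^+)$. This function is $10\sqrt m$-Lipschitz and has Gaussian mean above $0.42m$.

Consider any run, scaled so that $h^{(\ell-1)}=u\in S$. Write $y=\varphi(Au)$, $h=h^{(\ell)}$ and $B=B_\ell$. The noise has at most $100\varepsilon^2m$ coordinates of size at least $0.1$. By (c), the number of healthy active neurons is at least $(0.4-100\varepsilon^2-\varepsilon)m\ge m/3$. In particular, $h\ne0$.

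Since $|(h-y)_{B^c}|\le\varepsilon\sqrt m$, claims (a) and (b) give
$$|h|\ge(|y|^2-|y_B|^2)^{1/2}-\varepsilon\sqrt m\ge(1-Cw^2)|y| .$$
For $\xi\in\mathbb R^m$, let $M(\xi)=\sup_{v\in T_A(S)}\langle\xi,v\rangle$. Splitting $h-y$ over $B$ and its complement,
$$\langle\xi,h\rangle\le|y|M(\xi)+G(\xi)(|h|+|y|)+\varepsilon\sqrt m\,|\xi| .$$
Hence
$$\frac{\langle\xi,h\rangle}{|h|}\le(1+Cw^2)M(\xi)^++3G(\xi)+4\varepsilon|\xi| .$$
The right side does not depend on the run. For Gaussian $\xi$, we have $\mathbb EM^+\le\omega(T_A(S))+1$. Therefore
$$\omega(S_\ell)\le\big(w-w^2\Lambda^{-2}+Cw^3+Cw^{5/2}\sqrt\Lambda\big)\sqrt m+2\le w\sqrt m .\qquad∎$$

**Proof of Theorem 3.** Fix an attack and a layer $\ell$, and condition on the earlier layers. For each activation pattern, the attacked network up to layer $\ell-1$ is linear. The differences of its states thus lie in finitely many subspaces of dimension at most $2n$, and these are independent of $W_\ell$.

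Almost surely, no nonzero vector in any of these subspaces is orthogonal to $2n$ rows of $W_\ell$. By countability, this holds for all attacks and layers at once. Intersect this event with that of Theorem 2.

Suppose an attacked network merges $x\ne x'$, first at layer $\ell$. We may assume $x\ne0$. Its computation is an $\varepsilon$-run, so layer $\ell$ has at least $m/3\ge2n$ healthy active neurons. Their outputs on $x'$ are the same positive numbers, so their preactivations agree. Their rows are then orthogonal to the nonzero difference of the two states at layer $\ell-1$, a contradiction. ∎

**Proof of Proposition 1.**

1. Let $x$ be the first basis vector. One of $W_1x$ and $-W_1x$ has at most $m/2$ positive entries. Flipping the corresponding weights sends that input to $0=f(0)$. Flipping all positive entries of two columns sends both corresponding one-hot inputs to zero.
2. If $m<n$, then $W_1$ has a nontrivial kernel. In general, each layer sends a given nonzero state to zero with probability $2^{-m}$. Apply this along the computation on one fixed nonzero input.
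3. Let $U$ be the span of the first $k$ coordinates, and corrupt those neurons. The states reachable from a given input form a translate of $V_\ell$, where $V_1=U$ and $V_\ell=W_\ell V_{\ell-1}+U$. Almost surely, $\dim V_\ell=\min(m,\dim V_{\ell-1}+k)$. ∎

**Proof of Corollary 2.** The rounding errors are independent, symmetric and bounded by $2^{-b}$. Take $b_\varepsilon\ge12$ sufficiently large. By (F3), all $L$ error matrices have norm at most $\varepsilon\sqrt m$, except with probability $2Le^{-m}$. On this event, every attacked computation of the rounded network on a nonzero input is an $\varepsilon$-run of the original network.

Fix an attack, a pair of inputs and a layer $\ell$. Condition on the earlier layers, and suppose the two states at layer $\ell-1$ differ by $v\ne0$. Every atom of a rounded Gaussian has mass at most $2^{-b}$. So each rounded row of $W_\ell$ is orthogonal to $v$ with probability at most $2^{-b}$, independently.

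The probability that at least $m/3$ rows are orthogonal to $v$ is thus at most $2^m2^{-bm/3}\le2^{-bm/4}$. Take a union bound over attacks, pairs and layers, and conclude as in Theorem 3. ∎

**Proof of Corollary 3.** Fix the faulty sets and the activation pattern of the healthy neurons. The state at layer $\ell-1$ is then a linear function of the input and of at most $\varepsilon m$ faulty outputs. Differences of states from two such runs therefore lie in finitely many subspaces of dimension at most $2(n+\varepsilon m)\le4\varepsilon m$, independent of $W_\ell$. Almost surely, no nonzero vector in these subspaces is orthogonal to $\lceil4\varepsilon m\rceil$ rows of $W_\ell$.

On the event of Theorem 2, at least $m/3-\varepsilon m\ge\lceil4\varepsilon m\rceil$ neurons of layer $\ell$ are active in the first run and healthy in both. Equal states at layer $\ell$ thus force equal states at layer $\ell-1$. Descending from $\ell=L$ shows that the inputs agree. ∎
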